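# A SHORT PROOF OF THE BERTSEKAS–TSITSIKLIS THEOREM ON STOCHASTIC SHORTEST PATH PROBLEMS

Claude

*Autonomous unpublished manuscript*

We consider finite-state stochastic shortest path problems with compact control sets, continuous transition probabilities, and lower semicontinuous costs of either sign. Suppose that some stationary policy terminates with probability one from every state, and that every stationary policy without this property has infinite cost from some state. Bertsekas and Tsitsiklis proved that Bellman's equation then determines the optimal cost, that successive approximation converges, and that an optimal stationary policy exists. We give a short, self-contained proof of their theorem that uses no classification of the states of a Markov chain. The proof also applies when compactness is required only of the sublevel sets of the one-stage costs.

*Key words.* Shortest path, dynamic programming, Bellman's equation, proper policies, monotone mappings.

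**1. Introduction.** In a finite directed graph whose cycles all have positive length, the lengths of the paths leading to a given destination are bounded below, even if some arcs have negative length. The reason is that deleting a cycle shortens a path, and only finitely many paths have no cycle.

In the stochastic shortest path problem, a control chosen at the current node determines a cost and a probability distribution for the next node. The role of a path is played by a *proper* policy, meaning a stationary policy under which the destination is reached with probability one from every node. Each proper policy has finite expected cost. However, when the control sets are infinite, proper policies may take arbitrarily long to terminate, and a common lower bound on their costs is no longer evident.

Bertsekas and Tsitsiklis [4] analyzed this problem for finitely many states, compact control sets, continuous transition probabilities, and lower semicontinuous costs. They assumed that a proper policy exists and that every improper stationary policy has infinite cost from some state. Their main theorem [4, Proposition 2] asserts that:

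(a) Among vectors that vanish at the destination, Bellman's equation has exactly one solution, namely the optimal cost vector.

(b) Successive approximation converges to this solution from any such vector.

(c) The optimal stationary policies are those attaining the minimum in Bellman's equation, and there is a proper one among them.

The purpose of this paper is to give a simpler proof under the same assumptions. Let $T$ be the dynamic programming mapping. We work with the set of vectors $x$ that vanish at the destination and satisfy $T(x)\le x$. A truncation argument shows that if this set were unbounded below, then a single proper policy would have cost $-\infty$, which is impossible. The least element of the set then yields (a), (b), and (c) in a few lines.

We briefly review earlier work. The problem and the notion of a proper policy go back to Eaton and Zadeh [6], who treated positive costs and finite control sets. Costs of both signs with finite control sets are treated in [3], and by linear programming, under weaker conditions on cycles, by Guillot and Stauffer [8]. For compact control sets, the proof in [4] passes to the limit in policy iteration. This step rests on Lemma 3 of that paper, whose proof fills an appendix with a decomposition into ergodic classes, first passage time bounds, and coupled estimates of multistep transition probabilities. Separate arguments give uniqueness and, through a problem with perturbed costs, the convergence of successive approximation.

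The later treatments known to us assume the lower bound or take it from [4]. In the semicontractive theory of Bertsekas [1], finiteness of the infimum over proper policies enters as a hypothesis (see [2, Assumption 3.1(b)]). Bertsekas and Yu [5] weaken the condition on improper policies but assume that the optimal cost is finite. Yu [13] uses the theorem of [4] as an ingredient in an extension to games. Peng, Stachurski, and Yang [9] give short order-theoretic proofs of related results. They require every policy mapping to be globally stable, which excludes improper policies, and they assume either a fixed point or a vector $b$ with $b\le T(b)$. We know of no earlier proof of the full theorem that avoids the appendix of [4]. The proof below needs neither that appendix, nor policy iteration, nor a perturbed problem, nor a separate uniqueness argument.

Several of our ingredients are borrowed. Lemma 1 is essentially Lemma 1 of [4], and we reprove it. The idea of switching to a proper policy outside a set of states also comes from [4], where the set is an ergodic class. Subtracting the smallest coordinate of a vector before taking limits in an inequality is familiar from average cost dynamic programming; see Schäl [10]. Gaubert and Gunawardena [7] obtain eigenvectors of monotone mappings by bounding sets similar to ours, although their indecomposability condition does not hold here. Our limit inferior step appears in the proof of their Lemma 3, and the least fixed point construction is that of Tarski [11]. What we contribute is the truncation argument of Lemma 2 and the short route to the theorem that results. As a by-product, we remove the hypothesis that the optimal cost is finite from the extension to noncompact control sets given in [4, §3].

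**2. Problem formulation.** We use the model of [4]. The states are $1,\dots,n$, and state 1 is the destination. Each state $i$ has a nonempty control set $U(i)$. Using $u\in U(i)$ at state $i$ costs $c_i(u)\in\Re$ and leads to state $j$ with probability $p_{ij}(u)$.

Let $M=U(1)\times\cdots\times U(n)$. For $\mu\in M$, let $c(\mu)$ be the vector with coordinates $c_i(\mu(i))$, and let $P(\mu)$ be the stochastic matrix with entries $p_{ij}(\mu(i))$. For $x\in\Re^n$, define

$$T_\mu(x)=c(\mu)+P(\mu)x,\qquad T(x)=\inf_{\mu\in M}T_\mu(x).$$

Inequalities, infima, minima, and limits of vectors are always taken coordinatewise. We write

$$e=(1,\dots,1),\qquad X=\{x\in\Re^n\mid x_1=0\}.$$

A *policy* is a sequence $\pi=\{\mu_0,\mu_1,\dots\}$ in $M$. Its vector of expected costs over the first $t$ stages is $(T_{\mu_0}\cdots T_{\mu_{t-1}})(0)$. Its cost vector and the optimal cost vector are

$$x(\pi)=\liminf_{t\to\infty}\,(T_{\mu_0}\cdots T_{\mu_{t-1}})(0),\qquad x^*=\inf_\pi x(\pi),$$

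and $\pi$ is *optimal* if $x(\pi)=x^*$. These vectors are not assumed to be finite. We identify $\mu\in M$ with the *stationary* policy $\{\mu,\mu,\dots\}$. It is *proper* if $[P(\mu)^t]_{i1}\to1$ for every $i$, and *improper* otherwise. The two assumptions of [4] are as follows.

*Assumption 1.* For every $u\in U(1)$ we have $p_{11}(u)=1$ and $c_1(u)=0$. A proper policy exists. If $\mu$ is improper, then some coordinate of $T_\mu^t(0)$ tends to $+\infty$ as $t\to\infty$.

*Assumption 2.* Each $U(i)$ is a compact metric space, on which $c_i$ is lower semicontinuous and $p_{i1},\dots,p_{in}$ are continuous.

We record some immediate consequences. The number $[T_\mu(x)]_i$ depends on $\mu$ only through $\mu(i)$, and it is a lower semicontinuous function of the pair $(\mu(i),x)$. Minimizing over each compact set $U(i)$, we see that

$$\text{for every } x\in\Re^n \text{ there is a } \mu\in M \text{ with } T_\mu(x)=T(x). \tag{1}$$

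In particular, $T$ is real-valued. Since the matrices $P(\mu)$ are stochastic, each of the mappings $F=T_\mu$ and $F=T$ satisfies

$$x\le x'\ \Rightarrow\ F(x)\le F(x'),\qquad F(x+re)=F(x)+re,\quad r\in\Re. \tag{2}$$

It follows that $\|F(x)-F(x')\|_\infty\le\|x-x'\|_\infty$, so $F$ is continuous. Finally, $F$ maps $X$ into $X$ by Assumption 1.

**3. Main results.** The following is Proposition 2 of [4].

PROPOSITION 1. *Under Assumptions 1 and 2:*

(a) *The vector $x^*$ belongs to $X$ and is the only fixed point of $T$ in $X$.*

(b) *$T^t(x)\to x^*$ for every $x\in X$.*

(c) *A stationary policy $\mu$ is optimal if and only if $T_\mu(x^*)=T(x^*)$. Moreover, some proper policy is optimal.*

PROOF. We use two lemmas. The first bounds the solutions of $T_\mu(x)\le x$ for one policy, and the second gives a bound for all policies at once.

LEMMA 1. *Under Assumption 1:*

(a) *If $\mu$ is proper, then $x(\mu)\in X$, $T_\mu(x(\mu))=x(\mu)$, and $T_\mu^t(x)\to x(\mu)$ for every $x\in X$.*

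(b) *If $x\in X$ and $T_\mu(x)\le x$, then $\mu$ is proper and $x(\mu)\le x$.*

PROOF. We have

$$T_\mu^t(x)=P(\mu)^tx+T_\mu^t(0),\qquad T_\mu^t(0)=\sum_{k=0}^{t-1}P(\mu)^kc(\mu). \tag{3}$$

(a) The matrix $P(\mu)$ maps $X$ into $X$, and properness gives $P(\mu)^tx\to0$ for all $x\in X$. Its restriction to $X$ therefore has spectral radius less than one. As $c(\mu)\in X$, the sum in (3) converges in $X$, and its limit is $x(\mu)$ by definition. Thus $T_\mu^t(x)\to x(\mu)$, and $x(\mu)$ is a fixed point of $T_\mu$ by continuity.

(b) Monotonicity gives $T_\mu^t(x)\le x$ for all $t$. Since $P(\mu)^tx$ is bounded, (3) shows that $T_\mu^t(0)$ is bounded above, so $\mu$ is proper by Assumption 1. Letting $t\to\infty$ and using (a), we get $x(\mu)\le x$. Q.E.D.

LEMMA 2. *Under Assumptions 1 and 2, the set*

$$K=\{x\in X\mid T(x)\le x\}$$

*is nonempty and bounded below.*

PROOF. Fix a proper policy $\bar\mu$ and let $y=x(\bar\mu)$. Then $T(y)\le T_{\bar\mu}(y)=y$, so $y\in K$.

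Suppose that there are vectors $x^k\in K$ with $m_k=\min_i x_i^k\to-\infty$. The vectors $h^k=x^k-m_ke$ have smallest coordinate zero, and by (1) and (2) there are $\mu^k\in M$ with

$$T_{\mu^k}(h^k)\le h^k. \tag{4}$$

Passing to a subsequence, we may assume that $h^k\to h\in[0,\infty]^n$. Then $h_1=\infty$, and $h_s=0$ for some state $s$. Let $S=\{i\mid h_i<\infty\}$. By compactness, we may also assume that $\mu^k(i)$ converges for each $i\in S$. Define $\nu\in M$ by

$$\nu(i)=\begin{cases}\lim_{k\to\infty}\mu^k(i), & i\in S,\\[2pt] \bar\mu(i), & i\notin S.\end{cases}$$

Take any real $r$ so large that $y_i+r\ge h_i$ for all $i\in S$, and truncate at $y+re$:

$$w^k=\min\{h^k,\;y+re\},\qquad w=\min\{h,\;y+re\}.$$

Then $w^k\to w$ in $\Re^n$, and $w$ agrees with $h$ on $S$ and with $y+re$ off $S$. For $i\in S$, lower semicontinuity, the inequality $w^k\le h^k$, and (4) give

$$[T_\nu(w)]_i\le\liminf_{k\to\infty}\,[T_{\mu^k}(w^k)]_i\le\lim_{k\to\infty}h^k_i=w_i.$$

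For $i\notin S$, the inequality $w\le y+re$ gives

$$[T_\nu(w)]_i\le[T_{\bar\mu}(y+re)]_i=y_i+r=w_i.$$

Hence $T_\nu(w-re)\le w-re$. Also $w-re\in X$, because $1\notin S$. By Lemma 1, the vector $x(\nu)$ is finite and

$$x_s(\nu)\le w_s-r=-r.$$

Since $\nu$ does not depend on $r$, and $r$ can be arbitrarily large, this is a contradiction. Q.E.D.

We can now prove the proposition. Let $z$ be the coordinatewise infimum of $K$, which lies in $X$ by Lemma 2. For every $x\in K$ we have $T(z)\le T(x)\le x$, so $T(z)\le z$. By monotonicity $T(z)\in K$, so also $z\le T(z)$. Thus $T(z)=z$. Using (1), choose $\mu^*$ with $T_{\mu^*}(z)=z$. By Lemma 1, $\mu^*$ is proper and $x(\mu^*)=\lim_{t}T_{\mu^*}^t(z)=z$.

Next let $x\in X$, and choose $r$ with $z-re\le x$. By (2),

$$z-re\le T^t(x)\le T_{\mu^*}^t(x),\qquad t\ge1.$$

The right side tends to $z$, so the sequence $T^t(x)$ is bounded and $\limsup_t T^t(x)\le z$. The vectors $\ell^k=\inf_{t\ge k}T^t(x)$ converge to $\ell=\liminf_tT^t(x)\in X$, and monotonicity gives $T(\ell^k)\le\ell^{k+1}$. By continuity $T(\ell)\le\ell$, so $\ell\in K$ and $\ell\ge z$. Therefore $T^t(x)\to z$. In particular, $T$ has no other fixed point in $X$.

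Every policy $\pi=\{\mu_0,\mu_1,\dots\}$ satisfies $(T_{\mu_0}\cdots T_{\mu_{t-1}})(0)\ge T^t(0)$, and hence $x(\pi)\ge z=x(\mu^*)$. Thus $x^*=z$ and the proper policy $\mu^*$ is optimal. This proves (a), (b), and the last assertion of (c).

Finally, if $T_\mu(x^*)=T(x^*)=x^*$, then $x(\mu)\le x^*$ by Lemma 1(b), so $\mu$ is optimal. Conversely, an optimal $\mu$ has the finite cost vector $x^*$, so it is proper by Assumption 1. Lemma 1(a) then gives $T_\mu(x^*)=x^*=T(x^*)$. Q.E.D.

We turn to the role of the assumptions. The following well-known example, the blackmailer's problem usually attributed to Whittle [12], shows what the construction in Lemma 2 produces when Assumption 1 fails.

EXAMPLE 1. Let $n=2$, with state 1 absorbing and cost-free, and let $U(2)=[0,1]$, $c_2(u)=-u$, and $p_{21}(u)=u^2$. Each $u>0$ defines a proper policy with cost $-1/u$, so $K$ is unbounded below. For $x^k=(0,-k)$, the minimizing control is $\mu^k(2)=1/(2k)$. We obtain $h=(\infty,0)$, $S=\{2\}$, and $\nu(2)=0$. This policy is improper and has cost zero, so it is exactly the one that violates Assumption 1.

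Compactness of the control sets, on the other hand, can be relaxed.

*Assumption 2′.* Each $U(i)$ is a metric space on which $p_{i1},\dots,p_{in}$ are continuous, and the set $\{u\in U(i)\mid c_i(u)\le\alpha\}$ is compact for every $\alpha\in\Re$.

This condition follows from Assumption 2′ of [4] by taking $x=0$ there. Under their assumption, Bertsekas and Tsitsiklis obtain the theorem provided that $x^*$ is known to be finite. The next result shows that this proviso is unnecessary.

PROPOSITION 2. *The conclusions of Proposition 1 hold under Assumptions 1 and 2′.*

PROOF. Each $c_i$ is lower semicontinuous, since its sublevel sets are closed. Compactness of $U(i)$ was used in only two places.

The first was (1). The function $u\mapsto c_i(u)+\sum_jp_{ij}(u)x_j$ is lower semicontinuous and differs from $c_i$ by at most $\|x\|_\infty$. Its sublevel sets are therefore compact, so it attains its minimum.

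The second was the extraction of a convergent subsequence of $\mu^k(i)$, for $i\in S$, in Lemma 2. Since $h^k\ge0$, inequality (4) gives $c_i(\mu^k(i))\le h_i^k$. For $i\in S$ the right side is bounded in $k$, so the controls $\mu^k(i)$ lie in a compact set, as required. Q.E.D.

**4. Computing an optimal proper policy.** For completeness, we recover the algorithmic conclusions of [4, §4] by standard arguments (compare [9] and [13]). Let Assumptions 1 and 2 hold.

Suppose that $x^k\to x^*$ and that $\nu^k\in M$ satisfies $T_{\nu^k}(x^k)=T(x^k)$. The sequence $\{\nu^k\}$ has a limit point because $M$ is compact. For any limit point $\nu$, lower semicontinuity gives

$$T_\nu(x^*)\le\lim_{k\to\infty}T(x^k)=x^*,$$

so $\nu$ is proper and optimal by Lemma 1(b). By Proposition 1(b), this observation applies to successive approximation, where $x^k=T^k(x)$ for some $x\in X$.

Policy iteration starts from a proper $\mu^0$ and chooses $\mu^{k+1}$ so that

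$$T_{\mu^{k+1}}(x(\mu^k))=T(x(\mu^k)).$$

If $\mu^k$ is proper, the right side is at most $T_{\mu^k}(x(\mu^k))=x(\mu^k)$. Lemma 1(b) then shows that $\mu^{k+1}$ is proper and that $x(\mu^{k+1})\le x(\mu^k)$. Applying $T_{\mu^{k+1}}$ to this inequality gives $x(\mu^{k+1})\le T(x(\mu^k))$. By induction,

$$x^*\le x(\mu^k)\le T^k(x(\mu^0)),$$

so $x(\mu^k)\to x^*$. The observation above, with $x^k=x(\mu^k)$ and $\nu^k=\mu^{k+1}$, shows that all limit points of $\{\mu^k\}$ are proper and optimal. If the control sets are finite, then $x(\mu^k)$ takes only finitely many values, so $\mu^k$ is itself optimal for all large $k$.
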